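# Near-Optimal Regret in Adversarial Kernel Bandits with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial kernel bandits in which the learner evaluates each loss function at $m$ points and pays the average of the values. For the Matérn$(\nu,d)$ kernel, we determine the minimax regret for all $m$, $\nu$ and $d$. Up to logarithmic factors, it equals
$$\sqrt T+T\,(mT)^{-\nu/(2\nu+d_m)},\qquad d_m=\big(d-2\min\{m-1,\nu\}\big)_+ .$$
Each additional evaluation therefore removes two dimensions from the known one-point rate, until the dimension or the smoothness is exhausted. Our algorithm splits the loss into components at different scales. To each component it applies the regularized estimator and bias correction that Zhang et al. (2026) and Iwazaki (2026) developed for $m=1$. The lower bound holds even if the evaluations are free and chosen sequentially. We also obtain a two-point bound for arbitrary kernels, and the two-point rate $\widetilde\Theta(\sqrt T+T^{1-1/d})$ for Lipschitz losses.

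## 1 Introduction

Under *multi-point feedback* (Agarwal et al., 2010), an online learner tries $m$ actions on the same loss function and is charged their average loss. This model applies when several actions can be run under identical conditions, such as two designs simulated with the same random seed. For convex losses, a second evaluation lets simple gradient methods reach $\sqrt T$ regret (Agarwal et al., 2010; Shamir, 2017).

For smooth losses that are not convex, a standard model places each loss in a ball of a reproducing kernel Hilbert space (RKHS). The case $m=1$ was recently resolved by Zhang et al. (2026) and Iwazaki (2026). For the Matérn$(\nu,d)$ kernel, its minimax regret is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$. At the other extreme, a learner who sees the entire loss function has regret $\widetilde O(\sqrt T)$.

To our knowledge, no rate between these extremes was known, even for $m=2$. The convex techniques do not supply one, because gradient steps need not find a global minimizer. We address the following question:

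> *What is the minimax regret of adversarial kernel bandits with $m$ evaluations per round?*

**Contributions.** We answer this question for the Matérn kernel, up to logarithmic factors. Let
$$d_m:=\big(d-2\min\{m-1,\nu\}\big)_+ .\tag{1}$$
Theorems 2 and 3 show that the minimax regret is $\widetilde\Theta\big(\sqrt T+T(mT)^{-\nu/(2\nu+d_m)}\big)$, where $m$ may grow with $T$. For fixed $m$ this is
$$\widetilde\Theta\big(T^{(\nu+d_m)/(2\nu+d_m)}\big),$$
which is polynomially smaller than the one-point rate whenever $m\ge2$. For example, the exponents for $\nu=5/2$ are:

| | $m=1$ (known) | $m=2$ | $m=3$ | fixed $m\ge4$ |
|---|---|---|---|---|
| $d=2$ | $9/14$ | $1/2$ | $1/2$ | $1/2$ |
| $d=4$ | $13/18$ | $9/14$ | $1/2$ | $1/2$ |
| $d=6$ | $17/22$ | $13/18$ | $9/14$ | $7/12$ |

The result also determines how many evaluations give the full-information rate $\widetilde O(\sqrt T)$. If $\nu\ge d/2$, then $1+\lceil d/2\rceil$ are necessary and sufficient. If $\nu<d/2$, the number is $\widetilde\Theta(T^{d/(2\nu)-1})$.

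The upper bound follows from a general guarantee (Theorem 1), which also covers arbitrary kernels (Corollary 1) and Lipschitz losses (Corollary 2).

## 2 Related Works

**Adversarial kernel bandits.** After early work by Chatterji et al. (2019) and Takemori and Sato (2021), near-optimal one-point algorithms were found independently by Zhang et al. (2026) and Iwazaki (2026). The latter also proved the matching lower bound. Both run exponential weights on a ridge-regularized estimator and subtract a computable bound on its bias. The bias then matters only on average under the learner's distribution, and not at the comparator. We take this idea from them and follow the regret decomposition of Zhang et al.

**Stochastic and noise-free kernel bandits.** If every evaluation carries independent noise, the lower bound of Scarlett et al. (2017) applies to the $mT$ evaluations, so a fixed $m$ cannot change the exponent. For a single Matérn function observed exactly, the optimal regret is $\widetilde\Theta(T^{1-\nu/d})$ when $\nu<d$ (see Iwazaki and Takeno, 2025). We attain this rate against an adversary when $\nu\le d/2$ and $m\ge\nu+1$. Our lower bound uses the bump functions of Bull (2011) and Scarlett et al. (2017), concealed by a random polynomial.

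**Several evaluations of one function.** Duchi et al. (2015) and Shamir (2017) give optimal two-point rates for convex losses. Xie et al. (2016) and Pearce et al. (2022) design Bayesian optimization methods that reuse random seeds. We are not aware of minimax rates in that literature.

**Multiscale methods.** Estimating the increments between successive resolutions is the principle of multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008). Hierarchical loss estimators appear under other feedback models in Cesa-Bianchi et al. (2017) and Martin et al. (2022). We also use averaged Taylor polynomials (Dupont and Scott, 1980), the interpolation of Kergin (1980), and a regularized form of the outlier removal of Dunagan and Vempala (2004). We prove the properties that we need.

## 3 Problem Setup

**Kernels and RKHS.** Let $\mathcal K$ be a kernel on a set $\mathcal X$, with RKHS $\mathcal H$ and feature map $\Phi(x)=\mathcal K(\cdot,x)$. Unlabelled norms and inner products are those of $\mathcal H$. We write $vv^\top$ for the operator $u\mapsto\langle v,u\rangle v$, and $\|v\|_A^2=\langle v,Av\rangle$. Every covariance operator below has finite rank.

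The Matérn$(\nu,d)$ kernel on $\mathcal X=[0,1]^d$ is $\mathcal K(x,x')=\mathbb E\cos(\omega\cdot(x-x'))$. Here $\omega\in\mathbb R^d$ has density proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$, with $\nu,\kappa>0$. We use the standard fact (Wendland, 2005, Chapter 10) that every $f\in C_c^\infty(\mathbb R^d)$ satisfies
$$\big\|f|_{\mathcal X}\big\|^2\le C\int(1+|\omega|^2)^{\nu+d/2}|\hat f(\omega)|^2\,d\omega .\tag{2}$$
Constants $c,C,C_1,\dots$ are positive and depend only on $(\nu,d,\kappa)$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(emT)$.

**Learning protocol.** An oblivious adversary fixes $w_1,\dots,w_T\in\mathcal H$, which define the losses $\ell_t(x)=\langle w_t,\Phi(x)\rangle$. In round $t$, the learner chooses $x_t^1,\dots,x_t^m\in\mathcal X$ and observes the exact values $\ell_t(x_t^1),\dots,\ell_t(x_t^m)$. Its regret against a set $\mathcal X_0\subseteq\mathcal X$ is
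$$\mathcal R_T(\mathcal X_0):=\mathbb E\Big[\sum_{t=1}^T\frac1m\sum_{i=1}^m\ell_t(x_t^i)\Big]-\inf_{x\in\mathcal X_0}\sum_{t=1}^T\ell_t(x),$$
and $\mathcal R_T:=\mathcal R_T(\mathcal X)$.

**Assumption 1.** We have $\mathcal K(x,x)\le1$ for all $x$. Every $w_t$ lies in a known set $\mathcal W\subseteq\{w:\|w\|\le B\}$.

Except in Corollary 2, $\mathcal W$ is the whole ball.

## 4 Exponential Weights with a Multilevel Estimator

### 4.1 The One-Point Estimator and Its Obstacles

The one-point algorithm of Zhang et al. (2026) draws $z$ from a distribution with feature covariance $\Sigma$ and observes $y=\ell_t(z)$. With $A=\Sigma+\lambda I$, it uses the proxy
$$y\,\langle\Phi(x),A^{-1}\Phi(z)\rangle-B\sqrt\lambda\,\|\Phi(x)\|_{A^{-1}} .\tag{3}$$
The variance is roughly $y^2$ times an effective dimension. Averaging $m$ copies of (3) only divides it by $m$. To change the exponent, we replace $y$ by a combination of nearby evaluations that has a small range $\delta$. This raises three obstacles.

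1. A local combination carries little information about coarse features of the loss. We therefore use several levels. Coarse levels have large range and small dimension, and fine levels have the reverse.
2. Every evaluation is charged, and a fixed finite-difference stencil would include poor actions. We instead build each combination from two draws of the learner's own distribution.
3. The one-point analysis keeps (3) bounded by forced exploration. With learning rate $\eta$ and dimension $\Gamma$, this would cost about $\eta B\delta\Gamma$ per round, whereas the variance costs only $\eta\delta^2\Gamma$. We instead leave high-leverage actions unestimated and account for them in the correction term.

### 4.2 Our Algorithm

Fix a finite set $\mathcal X_0\subseteq\mathcal X$ of candidate actions. The next definition lists what the algorithm needs from the evaluations.

**Definition 1 (Probing scheme).** A *$k$-point probing scheme* has ranges $\delta_0,\dots,\delta_J>0$ and an excess $\zeta\ge0$. For each fully supported distribution $q$ on $\mathcal X_0$, it specifies:

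- maps $\psi_0,\dots,\psi_J:\mathcal X_0\to\mathcal H$;
- for each level $j$ and each $z\in\mathcal X_0$, a random *probe*, consisting of points $u_1,\dots,u_k\in\mathcal X$ and weights $a_1,\dots,a_k\in\mathbb R$.

For every $w\in\mathcal W$, the loss $\ell=\langle w,\Phi(\cdot)\rangle$ and the response $Y=\sum_ia_i\ell(u_i)$ must satisfy:

- **(P1)** $\Phi(x)-\sum_j\psi_j(x)$ does not depend on $x\in\mathcal X_0$.
- **(P2)** $\mathbb E[Y\mid j,z]=\langle w,\psi_j(z)\rangle$ and $|Y|\le\delta_j$.
- **(P3)** If $z\sim q$, then $\mathbb E\big[\frac1k\sum_i\ell(u_i)\mid j\big]\le\mathbb E_q\ell+\zeta$.

Given a scheme with $k\le m$, let $n=\lfloor m/k\rfloor$ and $\lambda_j=\delta_j^2/(B^2nT)$. Choose numbers $\Gamma_j\ge1$ such that
$$\log\det\big(I+\lambda_j^{-1}\,\mathbb E_q[\psi_j\psi_j^\top]\big)\le\Gamma_j\quad\text{for all }q.\tag{4}$$
For a learning rate $\eta>0$, define
$$D=\sum_j\delta_j,\qquad G=\sum_j\delta_j\sqrt{\Gamma_j},\qquad \pi_j=\frac{\delta_j\sqrt{\Gamma_j}}{G},\qquad \beta_j=\min\Big\{\frac{n\pi_j}{\eta\delta_j},\,nT\Big\}.$$

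**Trimming.** For each level $j$ we construct a set $U_j\subseteq\mathcal X_0$, with associated operators
$$\Sigma_j=\sum_{z\in U_j}q(z)\,\psi_j(z)\psi_j(z)^\top,\qquad A_j=\Sigma_j+\lambda_jI .$$
Start from $U_j=\mathcal X_0$. While some $x\in U_j$ has $\|\psi_j(x)\|^2_{A_j^{-1}}>\beta_j$, remove that $x$ and recompute $A_j$.

**Regularized estimator.** A probe at $(j,z)$ with response $Y$ gives the estimate
$$g(x)=\frac{Y}{\pi_j}\,\big\langle\psi_j(x),A_j^{-1}\psi_j(z)\big\rangle\,\mathbf 1\{x,z\in U_j\}.\tag{5}$$

**Correction term.** A retained action receives the correction from (3). A removed action receives the full range of the level:
$$c(x)=\sum_{j=0}^Jc_j(x),\qquad c_j(x)=\begin{cases}B\sqrt{\lambda_j}\,\|\psi_j(x)\|_{A_j^{-1}},&x\in U_j,\\ \delta_j,&x\notin U_j.\end{cases}\tag{6}$$

**Algorithm 1.** Let $q_1$ be uniform on $\mathcal X_0$. For $t=1,\dots,T$:

1. Take the scheme for $q=q_t$. Trim every level, and compute the correction $c_t$ by (6).
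2. Independently $n$ times, draw $j\sim\pi$, then $z\sim q_t$, then a probe at $(j,z)$.
3. Evaluate $\ell_t$ at the $nk$ probe points and at $m-nk$ further points drawn from $q_t$.
4. Form the $n$ estimates $g_{t,1},\dots,g_{t,n}$ by (5), and set $\hat\ell_t=\frac1n\sum_ig_{t,i}-c_t$.
5. Update $q_{t+1}(x)\propto q_t(x)\exp(-\eta\hat\ell_t(x))$.

### 4.3 Regret Guarantees

**Theorem 1.** *Let Assumption 1 hold, and put $L=\log(e|\mathcal X_0|)$ and $V=4D+2G/\sqrt n$. For any probing scheme with $k\le m$, Algorithm 1 with $\eta=V^{-1}\sqrt{L/T}$ satisfies*
$$\mathcal R_T(\mathcal X_0)\le\Big(16\sum_j\delta_j+\frac8{\sqrt n}\sum_j\delta_j\sqrt{\Gamma_j}\Big)\sqrt{TL}+\zeta T .$$

The proof is in Section 5. We apply the theorem to two schemes.

**Two points and an arbitrary kernel.** Take partitions $\Pi_0,\dots,\Pi_{J+1}$ of $\mathcal X_0$ such that $\Pi_0$ is trivial and $\Phi$ is constant on the cells of $\Pi_{J+1}$. Write $q_{j,x}$ for $q$ conditioned on the cell of $\Pi_j$ containing $x$. The *partition scheme* uses
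$$\psi_j(x)=\mathbb E_{q_{j+1,x}}\Phi-\mathbb E_{q_{j,x}}\Phi .$$
Its probe at $(j,z)$ draws $u_1\sim q_{j+1,z}$ and $u_2\sim q_{j,z}$, and returns $\ell(u_1)-\ell(u_2)$.

Let $N(\varepsilon)$ be the least size of a partition of $\mathcal X$ into sets of diameter at most $\varepsilon$ in the distance $\|\Phi(x)-\Phi(x')\|$. Let $\gamma(u)=\max_q\log\det(I+u\,\mathbb E_q[\Phi\Phi^\top])$, which is the continuous relaxation of the maximum information gain.

**Corollary 1.** *For $m=2$ and any kernel on a finite set $\mathcal X$ satisfying Assumption 1, the partition scheme gives*
$$\mathcal R_T=O\Big(B\sqrt{T\log(e|\mathcal X|)}\,\Big[1+\int_0^1\sqrt{\min\big\{N(\varepsilon)\log(1+T),\ \gamma(T/\varepsilon^2)\big\}}\;d\varepsilon\Big]\Big).$$

**More points and the Matérn kernel.** With $r+1$ evaluations, we draw $z$ and $z'$ from the same cell. We spend one evaluation at $z$ and place the other $r$ very close to $z'$, on the segment towards $z$. Extrapolating from this cluster predicts $\ell(z)$ up to an error of order $|z-z'|^{\min\{r,\nu\}}$, ignoring logarithms. The cluster costs almost the same as playing $z'$ repeatedly. Appendix A.6 makes this into a probing scheme and proves our main upper bound.

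**Theorem 2.** *For the Matérn$(\nu,d)$ kernel on $[0,1]^d$ and all $m\ge2$, $T\ge1$, Algorithm 1 with a suitable scheme satisfies*
$$\mathcal R_T\le CB\,\log^{5/2}(emT)\,\Big(\sqrt T+T(mT)^{-\nu/(2\nu+d_m)}\Big).$$

**Lower bound.** We prove the converse in a *relaxed protocol*. There, the learner first commits to a point $x_t$, whose loss it pays without observing it. It then evaluates $\ell_t$ at $m$ points free of charge, choosing each after seeing the earlier values. Any learner from Section 3 can be run in this protocol with the same regret, by committing to one of its $m$ points uniformly at random.

**Theorem 3.** *Consider the Matérn$(\nu,d)$ kernel on $[0,1]^d$, and let $m,T\ge1$. For every learner in the relaxed protocol, some loss sequence with $\|w_t\|\le B$ forces expected regret at least*
$$cB\Big(\sqrt T+T(mT)^{-\nu/(2\nu+d_m)}\Big).$$

The proof is in Appendix B. The same arguments apply to Lipschitz losses, for which the one-point rate is $\widetilde\Theta(T^{(d+1)/(d+2)})$ (Kleinberg, 2004; Kleinberg et al., 2019).

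**Corollary 2.** *For $m=2$ and adversarial losses $[0,1]^d\to[-1,1]$ that are $1$-Lipschitz in the maximum norm, the minimax regret is $\widetilde\Theta(\sqrt T+T^{1-1/d})$.*

**Remark 1 (Common random numbers).** Let $\ell_t=f(\cdot,\xi_t)$ for i.i.d. seeds $\xi_t$, where each $f(\cdot,\xi)$ has Matérn norm at most $B$. By Theorem 2, a uniformly chosen evaluation point minimizes $\mathbb E f(\cdot,\xi)$ up to expected error $\widetilde O(BT^{-\nu/(2\nu+d_m)})$. Thus using each seed twice already improves the convergence exponent.

**Remark 2 (Exact feedback).** The improvement needs the $m$ values to come from the same function, without independent noise. When $m\ge3$ and $\nu>1$, our probes also use points whose distance is polynomially small in $mT$.

## 5 Regret Analysis

### 5.1 Proof of Theorem 1

Write $\mathbb E_t$ for expectation given the history before round $t$. Using the scheme for $q_t$, define
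$$\bar\ell_t(x)=\sum_j\langle w_t,\psi_j(x)\rangle .$$
By (P1), $\ell_t-\bar\ell_t$ is constant on $\mathcal X_0$. By (P2), $|\bar\ell_t|\le D$. Let $x_*$ be a best action of $\mathcal X_0$ in hindsight. Then (P3) gives
$$\mathcal R_T(\mathcal X_0)\le\zeta T+\mathbb E\sum_{t}\big(\mathbb E_{q_t}\bar\ell_t-\bar\ell_t(x_*)\big).\tag{7}$$
If $T<L$, the sum is at most $2DT\le2D\sqrt{TL}$, and the theorem follows. Assume from now on that $T\ge L$, so that $\eta\le1/(4D)$.

We split the expectation in (7) as
$$\mathbb E\sum_t\big(\mathbb E_{q_t}\bar\ell_t-\hat\ell_t(x_*)\big)+\mathbb E\sum_t\big(\hat\ell_t(x_*)-\bar\ell_t(x_*)\big).$$
The following lemmas, proved in Appendix A, control these terms.

**Lemma 1 (Learner-side residual).** *In every round, $\mathbb E_{q_t}c_t\le2G/\sqrt{nT}+\eta G^2/n$.*

**Lemma 2 (Comparator-side residual).** *For every $x\in\mathcal X_0$, we have $|\mathbb E_tg_{t,1}(x)-\bar\ell_t(x)|\le c_t(x)\le D$. In particular, $\mathbb E_t\hat\ell_t(x)\le\bar\ell_t(x)$.*

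**Lemma 3 (Exponential weights).** *If $\eta\le1/(4D)$, then*
$$\mathbb E\sum_t\big(\mathbb E_{q_t}\bar\ell_t-\hat\ell_t(x_*)\big)\le\frac L\eta+\eta T\Big(\frac{G^2}n+16D^2\Big)+2\,\mathbb E\sum_t\mathbb E_{q_t}c_t .$$

Combining them with (7), we obtain
$$\mathcal R_T(\mathcal X_0)\le\frac L\eta+\eta T\Big(\frac{3G^2}{n}+16D^2\Big)+4G\sqrt{\frac Tn}+\zeta T\le\frac L\eta+\eta TV^2+2V\sqrt T+\zeta T .$$
For the chosen $\eta$, this is at most $4V\sqrt{TL}+\zeta T$. ∎

## 6 Conclusion

We determined the minimax regret of adversarial Matérn bandits for every number of evaluations per round, up to logarithmic factors. The upper bound applies bias-corrected ridge estimation scale by scale. The lower bound shows that free or sequential evaluations do not improve the rate. We have not determined the exact logarithmic factors, and we have no lower bound matching Corollary 1 for general kernels.

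## Appendix A: Omitted Details for the Upper Bounds

We drop the index $t$ when the round is fixed.

### A.1 Useful Lemmas

**Lemma 4 (Trimming).** *After trimming,*
$$q(\mathcal X_0\setminus U_j)\le\Gamma_j/\beta_j\qquad\text{and}\qquad\sum_{x\in U_j}q(x)\|\psi_j(x)\|^2_{A_j^{-1}}\le\Gamma_j .$$

*Proof.* By the matrix determinant lemma, removing $x$ multiplies $\det(I+\Sigma_j/\lambda_j)$ by
$$1-q(x)\|\psi_j(x)\|^2_{A_j^{-1}}\le e^{-\beta_jq(x)},$$
where $A_j$ is taken before the removal. The determinant is initially at most $e^{\Gamma_j}$ by (4), and it never falls below $1$. This proves the first claim.

Let $\mu_i$ be the eigenvalues of the final $\Sigma_j$. The sum in the second claim equals
$$\operatorname{Tr}(A_j^{-1}\Sigma_j)=\sum_i\frac{\mu_i}{\mu_i+\lambda_j}\le\sum_i\log\Big(1+\frac{\mu_i}{\lambda_j}\Big)\le\Gamma_j.\qquad∎$$

**Lemma 5 (Approximate rank).** *Suppose that every $\psi(x)$ has norm at most $a$ and lies within distance $b$ of a fixed subspace $\mathcal V$ of dimension $N$. Then, for all $q$ and $\lambda>0$,*
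$$\log\det\big(I+\lambda^{-1}\mathbb E_q[\psi\psi^\top]\big)\le N\log(1+a^2/\lambda)+b^2/\lambda .$$

*Proof.* Every eigenvalue of $\Sigma=\mathbb E_q[\psi\psi^\top]$ is at most $a^2$. By Ky Fan's principle, the $N$ largest eigenvalues sum to at least $\operatorname{Tr}(P_{\mathcal V}\Sigma)$, where $P_{\mathcal V}$ is the orthogonal projection. The remaining eigenvalues therefore sum to at most $\mathbb E_q\|\psi-P_{\mathcal V}\psi\|^2\le b^2$. Apply $\log(1+u)\le u$ to these. ∎

**Lemma 6 (Taylor remainder).** *Consider the Matérn kernel and an integer $1\le r\le\lceil\nu\rceil$. The $\mathcal H$-valued polynomial*
$$P^r_z(x)=\sum_{|\alpha|<r}\frac{(x-z)^\alpha}{\alpha!}\,\partial^\alpha\Phi(z)$$
*is well defined. If $|x-z|_\infty\le h\le1$, then*
$$\|\Phi(x)-P_z^r(x)\|\le C\,h^{\min\{r,\nu\}}\sqrt{\log(e/h)} .$$

*Proof.* The map $\Phi(x)\mapsto e^{i\omega\cdot x}$ extends to a real-linear isometry from $\mathcal H$ onto a closed subspace of $L^2$ of the law of $\omega$. Since $r-1<\nu$, we have $\mathbb E|\omega|^{2(r-1)}<\infty$. The derivatives therefore exist by dominated convergence.

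For real $u$, the difference between $e^{iu}$ and its Taylor polynomial of degree $r-1$ has modulus at most $\min\{|u|^r,2|u|^{r-1}\}$. Take $u=\omega\cdot(x-z)$, so that $|u|\le\sqrt d\,h|\omega|$. The density of $|\omega|$ at $v\ge1$ is at most $Cv^{-2\nu-1}$. Splitting at $|\omega|=1/h$ gives
$$\|\Phi(x)-P^r_z(x)\|^2\le Ch^{2r}\Big(1+\int_1^{1/h}v^{2r-2\nu-1}dv\Big)+Ch^{2r-2}\int_{1/h}^\infty v^{2r-2\nu-3}dv .$$
The first term is at most $Ch^{2\min\{r,\nu\}}\log(e/h)$. The second is at most $Ch^{2\nu}$, because $r-1<\nu$. ∎

### A.2 Proof of Lemma 1 (Learner-side Residual)

We have $B\sqrt{\lambda_j}=\delta_j/\sqrt{nT}$. By Cauchy–Schwarz and Lemma 4, the actions in $U_j$ contribute at most $\delta_j\sqrt{\Gamma_j/(nT)}$ to $\mathbb E_qc_j$. The removed actions contribute at most
$$\delta_j\min\Big\{1,\frac{\Gamma_j}{\beta_j}\Big\}\le\frac{\eta\,\delta_j^2\Gamma_j}{n\pi_j}+\delta_j\sqrt{\frac{\Gamma_j}{nT}},$$
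where we used $\min\{1,u\}\le\sqrt u$ in the case $\beta_j=nT$. Sum over $j$ and use $\sum_j\delta_j^2\Gamma_j/\pi_j=G^2$. ∎

### A.3 Proof of Lemma 2 (Comparator-side Residual)

By (P2), we have $\mathbb E[Y\psi_j(z)\mathbf 1\{z\in U_j\}\mid j]=\Sigma_jw$. Since $A_j^{-1}\Sigma_j=I-\lambda_jA_j^{-1}$, it follows that
$$\bar\ell(x)-\mathbb E g(x)=\sum_{j:\,x\in U_j}\lambda_j\langle\psi_j(x),A_j^{-1}w\rangle+\sum_{j:\,x\notin U_j}\langle w,\psi_j(x)\rangle .$$
Because $A_j\succeq\lambda_jI$, a term of the first sum has absolute value at most
$$\lambda_j\|\psi_j(x)\|_{A_j^{-1}}\|w\|_{A_j^{-1}}\le B\sqrt{\lambda_j}\,\|\psi_j(x)\|_{A_j^{-1}}=c_j(x).$$
A term of the second sum has absolute value at most $\delta_j=c_j(x)$, by (P2).

Finally, for $x\in U_j$ we have $c_j(x)\le\delta_j\sqrt{\beta_j/(nT)}\le\delta_j$. Hence $c(x)\le D$. ∎

### A.4 Proof of Lemma 3 (Exponential Weights)

**Range and variance.** By trimming and Cauchy–Schwarz, $|g(x)|\le\delta_j\beta_j/\pi_j\le n/\eta$. Since $A_j^{-1}\Sigma_jA_j^{-1}\preceq A_j^{-1}$, the second moment satisfies
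$$v(x):=\mathbb E_t\,g(x)^2\le\sum_{j:\,x\in U_j}\frac{\delta_j^2}{\pi_j}\,\|\psi_j(x)\|^2_{A_j^{-1}} .$$
Thus $v(x)\le nD/\eta$ for every $x$. Lemma 4 also gives $\mathbb E_qv\le G^2$.

**One round.** We use $e^y\le1+y+y^2$ for $|y|\le1$. By the independence of the $n$ probes and Lemma 2,
$$\mathbb E_te^{-\eta\hat\ell(x)}\le e^{\eta c(x)}\Big(1-\frac\eta n\mathbb E_tg(x)+\frac{\eta^2}{n^2}v(x)\Big)^n\le e^{y(x)},$$
where $y=-\eta\bar\ell+2\eta c+\eta^2v/n$. Note that $|y|\le4\eta D\le1$.

Let $Z_t=\mathbb E_{q_t}e^{-\eta\hat\ell_t}$. Jensen's inequality gives $\mathbb E_t\log Z_t\le\log\mathbb E_{q_t}e^{y}\le\mathbb E_{q_t}y+16\eta^2D^2$. Rearranging,
$$\mathbb E_{q_t}\bar\ell_t\le-\frac1\eta\mathbb E_t\log Z_t+2\,\mathbb E_{q_t}c_t+\eta\Big(\frac{G^2}n+16D^2\Big).\tag{8}$$

**Summation.** The update rule implies
$$\prod_tZ_t=\mathbb E_{q_1}e^{-\eta\sum_t\hat\ell_t}\ge|\mathcal X_0|^{-1}e^{-\eta\sum_t\hat\ell_t(x_*)} .$$
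Therefore $-\eta^{-1}\sum_t\log Z_t\le\sum_t\hat\ell_t(x_*)+L/\eta$. Sum (8) over $t$ and take expectations. ∎

### A.5 Proofs of Corollaries 1 and 2

In the partition scheme, $\sum_j\psi_j=\Phi-\mathbb E_q\Phi$, which is (P1). The mean condition in (P2) holds by definition. If $z\sim q$, then $u_1$ and $u_2$ both have law $q$, so (P3) holds with $\zeta=0$. Moreover, $\psi_j$ takes values in a subspace of dimension at most $|\Pi_j|+|\Pi_{j+1}|$.

*Proof of Corollary 1.* Let $\mathcal X_0=\mathcal X$ and $\varepsilon_j=2^{1-j}$. Let $\Pi_j$ attain $N(\varepsilon_j)$, so that $\Pi_0$ is trivial. Choose $J$ with $\varepsilon_{J+1}$ smaller than every nonzero distance between features.

Both probe points are within distance $\varepsilon_j$ of $z$. We may therefore take $\delta_j=2B\varepsilon_j$, which gives $\lambda_j=4\varepsilon_j^2/T$. Also $\|\psi_j\|\le2\varepsilon_j$.

Lemma 5 bounds the left side of (4) by $2N(\varepsilon_{j+1})\log(1+T)$. Conditional Jensen gives $\mathbb E_q[\psi_j\psi_j^\top]\preceq4\,\mathbb E_q[\Phi\Phi^\top]$, so it is also at most $\gamma(T/\varepsilon_j^2)$. Let $\Gamma_j$ be one plus the smaller of these bounds.

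The integrand in the corollary is non-increasing in $\varepsilon$. Hence $\varepsilon_j\sqrt{\Gamma_j}$ is at most $\varepsilon_j$ plus an absolute constant times the integral over $[\varepsilon_{j+2},\varepsilon_{j+1}]$. Sum over $j$ and apply Theorem 1. ∎

*Proof of Corollary 2.* Let $J\ge0$ be the least integer with $2^{Jd}\ge T$. Let $\mathcal X_0$ consist of the centers of the dyadic cubes of side $2^{-J-1}$. Restricting to $\mathcal X_0$ costs at most $T2^{-J}\le T^{1-1/d}$.

On $\mathcal X_0$, use the kernel $\mathbf 1\{x=x'\}$. Let $\mathcal W$ be the set of restrictions of admissible losses, so that we may take $B=\sqrt{|\mathcal X_0|}$. Let $\Pi_j$ be the dyadic partition of side $2^{-j}$.

Both probe points lie in one cell of $\Pi_j$, so (P2) holds with $\delta_j=2^{-j}$. Since $\|\psi_j\|\le2$, Lemma 5 allows $\Gamma_j=O(2^{jd}\log(eT))$. Theorem 1 then gives regret
$$\widetilde O\Big(\sqrt T\sum_{j\le J}2^{j(d/2-1)}\Big)=\widetilde O\big(\sqrt T+T^{1-1/d}\big).$$
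For the lower bound, use Cases 1 and 2 of Appendix B.2 with bumps of height $c_0h$. For small $c_0$, the losses used there are $1$-Lipschitz and bounded by $1$. ∎

### A.6 Proof of Theorem 2 (Matérn Kernel)

**Parameters.** Let
$$r=\min\{m-1,\lceil\nu\rceil\},\qquad s=\min\{r,\nu\}=\min\{m-1,\nu\},\qquad k=r+1 .$$
Then $s>r-1$, $d_m=(d-2s)_+$, and $cm\le n\le m$.

Let $J\ge1$ be the least integer with $2^{J(2\nu+d-2s)}\ge nT$. Put $h=2^{-J}$ and $\Lambda=\log(enT)$. Since $2\nu+d-2s\ge1$, we have $h\ge1/(2nT)$ and $J\le C\Lambda$. Moreover,
$$nT\,h^{2\nu}\le h^{2s-d}\le h^{-d_m}\le C(nT)^{d_m/(2\nu+d_m)} .\tag{9}$$

Let $\mathcal X_0$ be a uniform grid of spacing $(2T)^{-C_1}$, for a large integer $C_1$. By Lemma 6 with $r=1$, every feature is within $1/T$ of the feature of a grid point. Hence $\mathcal R_T\le\mathcal R_T(\mathcal X_0)+B$, and $L\le C\Lambda$.

**Extrapolation.** Let $\tau=(2nT)^{-C_2}$, with $C_2$ large enough that $r\tau\le1$. For $0\le i<r$, let
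$$t_i=i\tau,\qquad b_i=\prod_{l\ne i}\frac{1-t_l}{t_i-t_l}.$$
These Lagrange weights satisfy $|b_i|\le\tau^{1-r}$. They also satisfy $\sum_ib_if(t_i)=f(1)$ for every polynomial $f$ of degree less than $r$. Define
$$\Xi_{z}(x)=\sum_{i<r}b_i\,\Phi\big(z+t_i(x-z)\big).$$
The points $x_i=z+t_i(x-z)$ lie in the cube and are within $r\tau$ of $z$ in the maximum norm. Since $\sum_ib_iP_z^r(x_i)=P_z^r(x)$, Lemma 6 gives
$$\|\Xi_z(x)-P^r_z(x)\|\le\sum_i|b_i|\,\|\Phi(x_i)-P_z^r(x_i)\|\le C\tau^{s-r+1}\sqrt{\log(e/\tau)}\le h^\nu .\tag{10}$$
The last step holds for large $C_2$, because $s>r-1$. Increasing $C_2$ if needed, we also have
$$\|\Phi(x_i)-\Phi(z)\|\le1/T.\tag{11}$$

**The scheme.** For $1\le j\le J$, partition the cube into $2^{jd}$ dyadic cells of side $2^{-j}$. Let $q_{j,x}$ be $q$ conditioned on the cell containing $x$. Define
$$R_0=\Phi,\qquad R_j(x)=\Phi(x)-\mathbb E_{z'\sim q_{j,x}}\Xi_{z'}(x)\quad(1\le j\le J),\qquad R_{J+1}=0 .$$
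Set $\psi_j=R_j-R_{j+1}$ for $0\le j\le J$. These maps sum to $\Phi$, which gives (P1).

Given $z$, we obtain an unbiased estimate $Y_j$ of $\langle w,R_j(z)\rangle$ from $k$ evaluations. For $1\le j\le J$, draw $z'\sim q_{j,z}$ and let
$$Y_j=\ell(z)-\sum_{i<r}b_i\,\ell\big(z'+t_i(z-z')\big).$$
For the two remaining indices, place all $k$ points at $z$, and let $Y_0=\ell(z)$ and $Y_{J+1}=0$. The probe at $(j,z)$ tosses a fair coin. It then makes only the evaluations needed to return $2Y_j$ on heads, or $-2Y_{j+1}$ on tails.

The mean of the response is $\langle w,\psi_j(z)\rangle$. By Lemma 6 and (10), $|Y_j|\le CB2^{-js}\sqrt\Lambda$. Thus (P2) holds with
$$\delta_j=C_3B\,2^{-js}\sqrt\Lambda .$$
If $z\sim q$, then $z'\sim q$ as well. By (11), (P3) holds with $\zeta=B/T$.

**Dimension of each level.** We claim that all values of $\psi_j$ lie within $Ch^\nu\sqrt\Lambda$ of one subspace of dimension at most $C2^{jd}$.

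Fix $1\le j\le J$. The measure $q_{j,x}$ is the same for all $x$ in a cell. On that cell, $x\mapsto\mathbb E_{z'\sim q_{j,x}}P^r_{z'}(x)$ is therefore an $\mathcal H$-valued polynomial of degree less than $r$. Let $\mathcal V_j$ be the span of the coefficients of these polynomials over all cells, and let $\mathcal V_0=\{0\}$. Then $\dim\mathcal V_j\le C2^{jd}$. By (10), $\Phi-R_j$ stays within $h^\nu$ of $\mathcal V_j$.

For $j<J$, the claim now follows from $\psi_j=(\Phi-R_{j+1})-(\Phi-R_j)$.

For $j=J$, write $\psi_J=\Phi-(\Phi-R_J)$. On each cell of side $h$, apply Lemma 6 with order $\lceil\nu\rceil$ at a corner of the cell. This shows that $\Phi$ stays within $Ch^\nu\sqrt\Lambda$ of a subspace of dimension at most $C2^{Jd}$, and completes the claim.

Since (P2) holds for the whole ball, $\|\psi_j\|\le\delta_j/B$. By Lemma 5, we may take
$$\Gamma_j=C\,2^{jd}\Lambda+C\,\frac{B^2\,nT\,h^{2\nu}\Lambda}{\delta_j^2}.$$

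**Conclusion.** By (9), every level satisfies
$$\delta_j^2\Gamma_j\le CB^2\Lambda^2\big(2^{j(d-2s)}+h^{-d_m}\big)\le CB^2\Lambda^2\,(nT)^{d_m/(2\nu+d_m)} .$$
There are at most $C\Lambda$ levels, so
$$G\sqrt{T/n}\le CB\Lambda^2\,T\,(nT)^{-\frac12+\frac{d_m}{2(2\nu+d_m)}}=CB\Lambda^2\,T\,(nT)^{-\nu/(2\nu+d_m)} .$$
Also $D\le CB\sqrt\Lambda$. Substitute these bounds into Theorem 1, using $L\le C\Lambda$ and $cm\le n\le m$. ∎

## Appendix B: The Lower Bound

### B.1 Useful Lemmas

The first lemma shows that, at any $m$ points, a smooth function agrees with a polynomial of controlled size. It is a form of Kergin interpolation. Write $\|f\|_{C^p}=\max_{|\alpha|\le p}\sup_{[0,1]^d}|\partial^\alpha f|$.

**Lemma 7 (Interpolation).** *Let $f$ be smooth, and let $x^1,\dots,x^m\in[0,1]^d$. Some polynomial of degree at most $m-1$ agrees with $f$ at these points and has a coefficient vector of Euclidean norm at most $C_{m,d}\|f\|_{C^{m-1}}$.*

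*Proof.* We use induction on $m$. For $m=1$, take the constant $f(x^1)$. For $m>1$, write
$$f(x)=f(x^m)+\sum_{l=1}^d(x-x^m)_l\,f_l(x),\qquad f_l(x)=\int_0^1\partial_lf\big(x^m+t(x-x^m)\big)\,dt .$$
Then $\|f_l\|_{C^{m-2}}\le\|f\|_{C^{m-1}}$. Replace each $f_l$ by its interpolant at $x^1,\dots,x^{m-1}$. ∎

Our random losses have bounded support, so we compare environments by the Hellinger affinity $\int\sqrt{dP\,dP'}$. A *query rule* $\sigma$ is a deterministic rule for choosing the $m$ points of one round sequentially.

**Lemma 8 (Change of measure).** *Consider two environments, each with i.i.d. losses, and let $\mathbb P,\mathbb P'$ be the resulting laws of a learner's interaction. Let $1-\alpha(\sigma)$ be the affinity between the two laws of the answers to $\sigma$. Let $\sigma_t$ be the rule used in round $t$. For every $b\in(0,1)$ and every event $E$ determined by the learner's random seed and observations,*
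$$\mathbb P'(E)\ge\mathbb P(E)-\frac1b\,\mathbb E_{\mathbb P}\sum_t\alpha(\sigma_t)-\sqrt{2b}.$$

*Proof.* Condition on the seed. Stop the interaction just before the first round that would take $\sum_t\alpha(\sigma_t)$ above $b$.

We claim that, when the remaining budget is $b'$, the two laws of the remaining transcript have affinity at least $1-b'$. This is clear once the interaction has ended. It follows for earlier rounds by backward induction, because $(1-\alpha)(1-b'+\alpha)\ge1-b'$ for $0\le\alpha\le b'$.

The stopped transcripts thus have total variation distance at most $\sqrt{1-(1-b)^2}\le\sqrt{2b}$. Let $F$ be the event that no early stop occurs. The stopped transcript determines $E\cap F$, so
$$\mathbb P'(E)\ge\mathbb P'(E\cap F)\ge\mathbb P(E)-\mathbb P(F^c)-\sqrt{2b}.$$
Bound $\mathbb P(F^c)$ by Markov's inequality, and average over the seed. ∎

### B.2 Proof of Theorem 3

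By scaling, assume $B=1$. It suffices to prove the bound on average over a random loss sequence.

**Bumps.** Fix $\phi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and maximum $1$. For an integer $1/h\ge2$, divide the cube into $N=h^{-d}$ disjoint open cubes $Q_i$ with lower corners $o_i$. Let
$$\phi_i(x)=\varepsilon\,\phi\big((x-o_i)/h\big),\qquad\varepsilon=c_0h^\nu .$$
By (2) and a change of variables, $\|\phi_i\|\le C\varepsilon h^{-\nu}$. Choose $c_0$ so that this is at most $1/2$.

**Case 1: the term $\sqrt T$.** Take $h=1/2$, and let $\ell_t=\chi_t(\phi_1-\phi_2)$ with independent uniform signs $\chi_t$. The learner's expected loss is zero. The best fixed action has total loss $-\varepsilon|\sum_t\chi_t|$. The expected regret is therefore at least $c\sqrt T$.

If $d_m=0$, the second term in the theorem is $\sqrt{T/m}$, so the proof is complete. Assume from now on that $d_m>0$.

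**Reduction to testing.** Let $\xi_1,\dots,\xi_T$ be i.i.d. functions with mean zero and $\|\xi_t\|\le1/2$. Environment $0$ has losses $\xi_t$. For $1\le i\le N$, environment $i$ has losses $\xi_t-\phi_i$. Let $\alpha_i$ be the function in Lemma 8 for environments $0$ and $i$. We show that the condition
$$\sum_{i=1}^N\alpha_i(\sigma)\le2^{-10}\,N/T\quad\text{for every }\sigma\tag{12}$$
forces expected regret at least $\varepsilon T/8$ in some environment.

Let $E_i$ be the event that $x_t\in Q_i$ in at most $T/2$ rounds. At most one of these events can fail, so $\frac1N\sum_i\mathbb P_0(E_i)\ge\frac12$. By (12) and Lemma 8 with $b=2^{-7}$,
$$\frac1N\sum_i\mathbb P_i(E_i)\ge\frac12-\frac18-\frac18=\frac14 .$$
The point $x_t$ is independent of $\xi_t$. Comparing with a maximizer of $\phi_i$, the expected regret in environment $i$ is therefore at least
$$\mathbb E_i\sum_t\big(\varepsilon-\phi_i(x_t)\big)\ge\frac{\varepsilon T}2\,\mathbb P_i(E_i).$$
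This is at least $\varepsilon T/8$ for some $i$.

**Case 2: $m-1\ge\nu$.** Here $2\nu+d_m=d$. Take $\xi_t=0$. When all answers are zero, a rule $\sigma$ visits at most $m$ of the cubes. For every other cube, $\alpha_i(\sigma)=0$. Hence $\sum_i\alpha_i(\sigma)\le m$, and (12) holds for some $h\ge c(mT)^{-1/d}$. The regret is at least $cT(mT)^{-\nu/d}$, as required.

**Case 3: $m-1<\nu$.** Here $d_m=d-2(m-1)$, and $m$ is bounded in terms of $\nu$.

Let $\xi_t$ be a random polynomial of degree at most $m-1$. Its coefficient vector has a smooth, rotationally invariant density supported in a small ball. Polynomials belong to $\mathcal H$ by (2), so we can choose the ball to ensure $\|\xi_t\|\le1/2$.

We may assume that the points $S=(x^1,\dots,x^m)$ of a round are distinct, since a repeated point gives no information. Their evaluation functionals on the coefficient space are then linearly independent, because a product of $m-1$ affine functions separates any one point from the others. Let $M_S$ be the lower-triangular Cholesky factor of their Gram matrix.

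Let $p$ be the density of the first $m$ coefficients of $\xi_t$. By rotational invariance, $M_S^{-1}\xi_t(S)$ has density $p$ for every fixed $S$. The function $p$ is smooth, nonnegative and compactly supported. It therefore satisfies $|\nabla p|^2\le Cp$, so $\sqrt p$ is Lipschitz.

Fix a rule $\sigma$, and let $S=S(y)$ be the points it chooses when the answers are $y\in\mathbb R^m$. Multiplying the conditional densities of the successive answers shows that $y$ has density
$$\frac{p(M_S^{-1}y)}{\det M_S}\ \text{ in environment }0,\qquad\frac{p\big(M_S^{-1}(y+\phi_i(S))\big)}{\det M_S}\ \text{ in environment }i .$$
Row $l$ of $M_S$ depends only on $y_1,\dots,y_{l-1}$. We can thus substitute $u=M_S^{-1}y$ one coordinate at a time, which gives
$$\alpha_i(\sigma)=\frac12\int\Big(\sqrt{p(u)}-\sqrt{p(u+a_i(u))}\Big)^2du,\qquad a_i(u)=M_S^{-1}\phi_i(S).$$

The number $|a_i(u)|$ is the least coefficient norm of a polynomial of degree at most $m-1$ that agrees with $\phi_i$ on $S$. By Lemma 7,
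$$|a_i(u)|\le C\|\phi_i\|_{C^{m-1}}\le Ch^{\nu-(m-1)}\le C .$$
In particular, the integrand vanishes outside a fixed ball. Moreover, $a_i(u)=0$ unless $S$ meets $Q_i$. For each $u$, this happens for at most $m$ indices $i$. Since $\sqrt p$ is Lipschitz, we obtain
$$\sum_i\alpha_i(\sigma)\le C\,h^{2\nu-2(m-1)} .$$

Condition (12) thus holds once $CTh^{2\nu+d_m}\le2^{-10}$, which allows $h\ge cT^{-1/(2\nu+d_m)}$. The regret is at least
$$\frac{\varepsilon T}8\ge c\,T^{1-\nu/(2\nu+d_m)}\ge c\,T(mT)^{-\nu/(2\nu+d_m)} .$$
Together with Case 1, this proves the theorem. ∎
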